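# The exact price of signals number detection in efficient estimation for Lévy regression models in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal observed in continuous time in a Lévy noise whose Gaussian part has a known intensity $\varepsilon$. A procedure must report a number of signals and an estimate built from these signals only. The probability of overestimating a true number $q$ must not exceed $e^{-\tau_q}$. We determine the minimax quadratic risk under this constraint for every ellipsoid with positive, non-decreasing, unbounded coefficients and for all levels $0\le\tau_q\le\tau$, where $\tau\ge2$. It is given by an explicit variational formula, up to shifts of order $\tau^{3/4}\ln^{1/4}\tau$ in the levels and in the normalized risk. For a common level $\tau\to\infty$ that is small compared with the effective dimension, Pinsker's bound increases by $(4+o(1))\varepsilon^2\tau$ for power coefficients and by $(2.510\ldots+o(1))\varepsilon^2\tau$ for analytic classes. Both constants occur for the coefficients $e^{2\kappa j^\alpha}$ with $\alpha<1$. A single procedure, which uses neither the Lévy measure nor the class parameters, attains the common-level bound on all power and exponential ellipsoids and on finite sums of signals, with additional logarithms in the remainder.

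**Keywords** Regression model · Lévy process · Pinsker constant · Model selection · False alarm probability · Quadratic risk

## 1 Introduction

### 1.1 Problem

We observe the process
$$dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1,\tag{1}$$
where $S\in\mathcal L_2[0,1]$ is unknown, $\varepsilon>0$ is known and $\xi$ is the Lévy process described in Sect. 2. Fix an orthonormal basis $(\varphi_j)_{j\ge0}$ with $\varphi_0\equiv1$, and put $\theta_j=(S,\varphi_j)$. In a multi-path channel, $S$ belongs to $\mathcal S_q=\operatorname{span}(\varphi_0,\dots,\varphi_q)$ for an unknown number of signals $q$. In nonparametric estimation, one assumes that $S$ belongs to an ellipsoid
$$\Theta=\Big\{S:\ \sum_{j\ge1}a_j\theta_j^2\le\mathbf r\Big\}.\tag{2}$$

We want one procedure for both purposes. A *procedure* is a pair of statistics $(\widehat q,\widehat S)$ with $\widehat S\in\mathcal S_{\widehat q}$, where $\mathcal S_\infty=\mathcal L_2[0,1]$. Given levels $\boldsymbol\tau=(\tau_q)_{q\ge0}$, let $\Xi(\boldsymbol\tau)$ be the class of procedures whose false alarm probabilities satisfy
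$$\sup_{S\in\mathcal S_q}\mathbf P_S(\widehat q>q)\le e^{-\tau_q}\quad\text{for all }q\ge0.\tag{3}$$
The problem is to find
$$\mathcal R^*(\boldsymbol\tau)=\inf_{\Xi(\boldsymbol\tau)}\ \sup_{S\in\Theta}\mathcal R(\widehat S,S),\qquad\mathcal R(\widehat S,S)=\mathbf E_S\|\widehat S-S\|^2.\tag{4}$$
For $\tau_q\equiv0$ this is the problem of Pinsker (1980). For a common level $\tau_q\equiv\tau$ we write $\mathcal R^*(\tau)$. In that case (3) says that $\widehat q$ is a lower confidence bound for the number of signals, with error probability $e^{-\tau}$.

### 1.2 Motivations

Pchelintsev, Pergamenshchikov and Povzun (2022), cited below as PPP, obtained Pinsker's bound in the model (1) with vanishing jumps, including the case $a_j=e^{2\kappa j^\alpha}$, $\alpha<1$. Following Beltaief et al. (2020), they were motivated by the detection of $q$, and they proposed their almost parametric rate as a way to improve it. A risk bound, however, does not control the detection error. Indeed, their estimator uses a deterministic number of terms which tends to infinity. This raises the question of how reliably an efficient estimator can detect $q$.

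The two aims are known to conflict. Consistent model selection excludes the parametric minimax rate (Yang 2005; Leeb and Pötscher 2008). For two nested exponential families, van der Pas and Grünwald (2018) showed that the loss can be reduced to an iterated logarithm. Liu and Yang (2011) and Ding et al. (2018) combined the advantages of AIC and BIC in a pointwise sense. Song and Cheng (2018) related false discoveries to minimax risk under sparsity, and Lacroix and Martin (2023) related them to prediction risk for penalized rules in nested models. Constraints of the type (3) are classical in order estimation (Merhav et al. 1989; see also Gassiat and Naulet 2026) and in joint detection and estimation (Baygun and Hero 1995).

To our knowledge, no previous work gives (4). The published remainders in Pinsker's theorem are also too large for this purpose. For Sobolev classes, the bound of Allard (2025, Theorem 5) exceeds $\varepsilon^2$ by a power of $1/\varepsilon$. The effect of a false alarm probability $\varepsilon^b$ will turn out to be of order $\varepsilon^2|\ln\varepsilon|$ only.

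### 1.3 Main contributions

Theorems 1 and 2 give matching non-asymptotic bounds for (4), for any bounded levels and any ellipsoid with positive, non-decreasing, unbounded coefficients. The least favorable signals have two parts. The leading coordinates are hard to estimate. The remaining ones are too weak to be declared present, so their whole energy is lost.

Let $\varepsilon^2D$ be Pinsker's bound. For a common level $\tau\to\infty$, the excess $\varepsilon^{-2}\mathcal R^*(\tau)-D$ has the following asymptotic equivalents.

| Coefficients $a_j$ | Range of $\tau$ | Excess |
|---|---|---|
| $j^\alpha$ | $\tau\ll D$ | $4\tau$ |
| $j^\alpha$ | $D\ll\tau\ll\varepsilon^{-2}$ | $2\tau$ |
| $e^{2\kappa j^\alpha}$, $\alpha<1$ | $\tau\ll D^{1-\alpha}$ | $4\tau$ |
| $e^{2\kappa j^\alpha}$, $\alpha>0$ | $1+D^{1-\alpha}\ll\tau\ll D$ | $c_*\tau$, with $c_*=2.510\ldots$ |

We also solve the problem in which (3) is required for small $q$ only. Finally, for a common level, we construct a procedure that adapts to the power and exponential classes and to finite sums of signals.

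### 1.4 Organization of the paper

Section 2 gives the conditions and notation, and Sect. 3 defines the procedures. The main results are stated in Sect. 4. They are applied to power and exponential coefficients in Sect. 5 and to multi-path channels in Sect. 6. The prior distribution is constructed in Sect. 7 and studied in Sect. 8. Section 9 contains the proofs of the theorems. Auxiliary results follow the conclusion.

## 2 Main conditions

The noise is
$$\xi_t=W_t+J_t+J_t',\qquad J_t=x\mathbf 1_{\{|x|\le1\}}*(\mu-\widetilde\mu)_t,\qquad J'_t=x\mathbf 1_{\{|x|>1\}}*\mu_t.$$
Here $W$ is a standard Brownian motion and $\mu$ is an independent Poisson measure with compensator $\widetilde\mu=dt\,\Pi(dx)$. The Lévy measure $\Pi$ is arbitrary, and we put $\varsigma=\Pi(x^2\mathbf 1_{\{|x|\le1\}})$. We assume throughout that $\mathbf r>0$ and that the following conditions hold.

**A)** $0<a_1\le a_2\le\cdots$ and $a_j\to\infty$.

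**B)** $0\le\tau_q\le\tau$ for all $q$, where $2\le\tau<\infty$.

The letter $C$ denotes absolute constants. In asymptotic statements $\varepsilon\to0$, the measure $\Pi$ and the ellipsoid are fixed, and the levels may depend on $\varepsilon$.

**Lemma 1.** *From (1) one can compute, without using $\Pi$, statistics $(Y_j)_{j\ge0}$ such that $\mathbf E_S(\varepsilon Y_0-\theta_0)^2=\varepsilon^2(1+\varsigma)$ and*
$$Y_j=\vartheta_j+\zeta_j,\qquad\vartheta_j=\theta_j/\varepsilon,\qquad j\ge1,\tag{5}$$
*where the $\zeta_j$ are independent $\mathcal N(0,1)$ variables. Conversely, for a given $\theta_0$, every procedure in (1) is a randomized procedure in (5).*

Only the constant term is affected by the unknown compensator. This is why we do not count it as a signal.

Put $\rho=\mathbf r/\varepsilon^2$ and $\Sigma=\{s\in[0,\infty)^{\mathbb N}:\sum a_js_j\le\rho\}$. For $x>0$ define
$$g^x_j=(1-x\sqrt{a_j})_+,\qquad F(x)=\rho x^2+\|g^x\|^2.$$
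The function $F$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Let $x_0$ be its minimizer, let $\gamma=g^{x_0}$ be Pinsker's filter, and put $s_j^*=\gamma_j/(1-\gamma_j)$. By Pinsker's lemma (PPP, Lemma 1), $\sum a_js_j^*=\rho$ and
$$D:=F(x_0)=\sum_j\gamma_j=\max_{s\in\Sigma}\sum_j\frac{s_j}{1+s_j},\qquad B:=\rho x_0^2=\sum_j\gamma_j(1-\gamma_j).\tag{6}$$
The same formulas hold for finite-dimensional ellipsoids.

The Kullback–Leibler divergence of $\mathcal N(0,1+s)$ from $\mathcal N(0,1)$ satisfies
$$k(s)=\frac{s-\ln(1+s)}2,\qquad\frac{s^2}{4(1+s)}\le k(s)\le\frac{s^2}4.\tag{7}$$
For $x\ge0$, its conjugate is $k^*(x)=\sup_{s\ge0}(xs-k(s))=\ln\mathbf Ee^{x(\zeta_1^2-1)}$. It equals $-x-\frac12\ln(1-2x)$ for $x<1/2$ and $+\infty$ otherwise. We shall use the inequalities
$$x^2\le k^*(x)\le\frac{x^2}{1-2x}\quad(0\le x<\tfrac12),\qquad\mathbf Ee^{A(\zeta_1^2-1)+A'\zeta_1}\le e^{2A^2+A'^2}\quad(|A|\le\tfrac14).\tag{8}$$

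## 3 Estimation procedures

A *filter* is a finitely supported sequence $h\in[0,1]^{\mathbb N}$. Let $\mathcal G$ be a finite list of filters, with weights $\ell(h)\ge0$ such that $\sum_{\mathcal G}e^{-\ell(h)}\le1$. With $v_j(h)=1-(1-h_j)^2$, put
$$T_q(h)=\sum_{j>q}v_j(h)(Y_j^2-1),\qquad c_q(h,\lambda)=\inf_{\eta>0}\Big\{\eta\lambda+\eta\sum_{j>q}k^*\big(v_j(h)/\eta\big)\Big\}.$$
We select the first model that passes all the tests:
$$\widehat q=\min\{q\ge0:\ T_q(h)\le c_q(h,\tau_q+\ell(h))\ \text{ for all }h\in\mathcal G\}.\tag{9}$$
This number is finite because the filters have finite supports. If $S\in\mathcal S_q$, Chernoff's inequality shows that the test with filter $h$ rejects $q$ with probability at most $e^{-\tau_q-\ell(h)}$. Hence (3) holds.

Next we apply $Q$-aggregation (Dai et al. 2012; Bellec 2018) inside the selected model. Let $f_h=(h_jY_j\mathbf 1_{\{j\le\widehat q\}})_{j\ge1}$. For a probability vector $\omega$ on $\mathcal G$, let $f_\omega=\sum\omega_hf_h$. Choose $\widehat\omega$ to minimize
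$$\mathcal J(\omega)=\|f_\omega\|^2-2\langle Y,f_\omega\rangle+\sum_h\omega_h\Big(2\sum_{j\le\widehat q}h_j+\frac12\|f_h-f_\omega\|^2+25\ell(h)\Big).$$
This criterion equals $\frac12\|f_\omega\|^2$ plus a linear function of $\omega$, so $\widehat\vartheta=f_{\widehat\omega}$ is unique. The estimator is
$$\widehat S=\varepsilon Y_0+\varepsilon\sum_{j=1}^{\widehat q}\widehat\vartheta_j\varphi_j.\tag{10}$$

It remains to choose the filters. For an ellipsoid $\Theta$ and a number $b\ge0$, let $M=\lceil(\tau+b+10^9)^2\rceil$. Denote by $\mathcal G(\Theta,b)$ the list of the $2M+1$ filters $g^x$ for which
$$F(x)-D\in\{0,1,\dots,M\},$$
each with weight $b+\ln(2M+1)$. This list has total mass $\sum e^{-\ell(h)}=e^{-b}$. Numerical constants are not optimized.

## 4 Main results

For $s\in\Sigma$ and $q\ge0$ put
$$\Phi_q(s)=\sum_{j\le q}\frac{s_j}{1+s_j}+\sum_{j>q}s_j,\qquad K_q(s)=\sum_{j>q}k(s_j).$$
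The quantity that replaces Pinsker's bound is
$$V(\boldsymbol\tau)=\sup_{q\ge0}V_q(\tau_q),\qquad V_q(\lambda)=\sup\{\Phi_q(s):\ s\in\Sigma,\ K_q(s)\le\lambda_+\}.\tag{11}$$
By truncation, it suffices to consider finitely supported $s$. Since $s-s/(1+s)=s^2/(1+s)$, relations (6) and (7) give
$$\Phi_q(s)\le D+4K_q(s),\qquad D\le V(\boldsymbol\tau)\le D+4\tau.\tag{12}$$
We write $\boldsymbol\tau\pm u$ for $(\tau_q\pm u)_{q\ge0}$.

**Theorem 1.** *Under A) and B), for every $\varepsilon>0$ and every $\Pi$,*
$$\varepsilon^{-2}\mathcal R^*(\boldsymbol\tau)\ge V(\boldsymbol\tau-C\tau^{3/4})-C\tau^{3/4}.$$

**Theorem 2.** *Assume A) and B), and let $\mathcal G$ contain $\mathcal G(\Theta,b)$. Then the procedure (9)–(10) belongs to $\Xi(\boldsymbol\tau)$, and for every $\varepsilon>0$ and every $\Pi$,*
$$\varepsilon^{-2}\sup_{S\in\Theta}\mathcal R(\widehat S,S)\le V(\boldsymbol\tau+u)+u+\varsigma,$$
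*where $u=C(\tau^{3/4}L^{1/4}+L)$ and $L=b+\ln\tau$.*

For a known ellipsoid take $b=0$. The two bounds then match up to shifts of order $\tau^{3/4}\ln^{1/4}\tau$, however large $D$ is.

**Remark 1.** With $\tau_q\equiv0$ and $\tau=2$, these theorems give $\mathcal R^*\sim\varepsilon^2D$. Thus Pinsker's bound holds without the condition $\mathbf A_2$) of PPP, in agreement with the general Gaussian theorem (see Allard 2025). Their condition concerns the number of weights $\gamma_j$ that are far from both $0$ and $1$. The next theorem shows that this number governs the price of detection.

Let $s_*=3.9215\ldots$ be the positive root of $\ln(1+s)=2s/(1+s)$, and put
$$c_*=\max_{s>0}\frac{s-1}{k(s)}=\frac{s_*-1}{k(s_*)}=2.510\ldots\tag{13}$$

**Theorem 3.** *Under A), for a common level $\tau\ge2$,*
$$|\varepsilon^{-2}\mathcal R^*(\tau)-V(\tau)|\le C\tau^{3/4}\ln^{1/4}\tau+\varsigma.\tag{14}$$
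*Moreover:*

*(i) $V(\tau)\le D+\min(4\tau,\ c_*\tau+2B)$;*

*(ii) if $4\tau\le\|\gamma\|^2$, then $V(\tau)\ge D+c_*\tau-3$;*

*(iii) if $0<\beta\le1/2$ and $4\tau\le\sum_{j:\gamma_j\le\beta}\gamma_j^2$, then $V(\tau)\ge D+4(1-\beta)\tau-1$.*

**Remark 2.** Equivalently, $c_*$ solves $\mathbf Ee^{(\zeta_1^2-2)/c_*}=1$. So $1/c_*$ is the Cramér exponent of the random walk that describes overfitting by AIC (Shibata 1976).

The situation is different when only small numbers of signals are protected.

**Theorem 4.** *Assume A), and let $\tau_q=\tau\mathbf 1_{\{q\le Q\}}$, where $\tau\to\infty$, $\tau=O(\varepsilon^{-2})$ and $0\le Q=o(D)$. Then*
$$\mathcal R^*(\boldsymbol\tau)\sim\varepsilon^2\max\{D,\ V_0(\tau)\}.$$

Here $V_0(\tau)=\sup\{\sum s_j:\ s\in\Sigma,\ \sum k(s_j)\le\tau\}$ plays the role of a squared detection radius. It is a large deviation version of the extremal problem of minimax testing (Ingster and Suslina 2003). To first order, detection is free until this quantity reaches $D$.

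## 5 Examples

### 5.1 Power coefficients

**Theorem 5.** *Let $a_j=\mathbf a_*j^\alpha$ with $\mathbf a_*,\alpha>0$, so that $D\asymp\varepsilon^{-2/(\alpha+1)}$. Consider a common level $\tau\to\infty$. Then $\mathcal R^*(\tau)\sim\varepsilon^2D$ if and only if $\tau=o(D)$, and in this case*
$$\mathcal R^*(\tau)=\varepsilon^2\big(D+(4+o(1))\tau\big).$$
*If $D\ll\tau\ll\varepsilon^{-2}$, then $\mathcal R^*(\tau)\sim2\varepsilon^2\tau$.*

### 5.2 Exponential coefficients

Define
$$\Psi(x)=\begin{cases}1+c_*x,&0\le x\le k(s_*),\\ k^{-1}(x),&x\ge k(s_*),\end{cases}\qquad k(s_*)=1.16\ldots$$
By (13), the line $1+c_*x$ is tangent to the concave function $k^{-1}$ at $k(s_*)$. Hence $\Psi$ is increasing, concave and $c_*$-Lipschitz, and $\Psi\ge k^{-1}$.

**Theorem 6.** *Let $a_j=e^{2\kappa j^\alpha}$ with $\kappa,\alpha>0$, and put $n_\varepsilon=(|\ln\varepsilon|/\kappa)^{1/\alpha}$. Suppose that $\tau\to\infty$ and $\ln\tau=o(|\ln\varepsilon|)$. Then $D\sim n_\varepsilon$, and the following statements hold.*

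*(i) $\mathcal R^*(\tau)\sim\varepsilon^2n_\varepsilon\Psi(\tau/n_\varepsilon)$.*

*(ii) If $\alpha<1$ and $\tau\ll n_\varepsilon^{1-\alpha}$, then $\varepsilon^{-2}\mathcal R^*(\tau)-D\sim4\tau$.*

*(iii) If $1+n_\varepsilon^{1-\alpha}\ll\tau\ll n_\varepsilon$, then $\varepsilon^{-2}\mathcal R^*(\tau)-D\sim c_*\tau$.*

*(iv) If $\tau_q=\tau\mathbf 1_{\{q\le Q\}}$ with $0\le Q=o(n_\varepsilon)$, then $\mathcal R^*(\boldsymbol\tau)\sim\varepsilon^2n_\varepsilon\max\{1,k^{-1}(\tau/n_\varepsilon)\}$.*

**Remark 3.** Take the common false alarm probability $\varepsilon^b$, $b>0$. The excess risk is equivalent to $4b\varepsilon^2|\ln\varepsilon|$ for $\alpha<1/2$ and to $c_*b\varepsilon^2|\ln\varepsilon|$ for $1/2<\alpha<1$. For $\alpha=1$, Pinsker's bound is multiplied by $\Psi(b\kappa)>1$. For $\alpha>1$, even the rate is lost. So efficiency is compatible with polynomially small false alarm probabilities exactly in the range $\alpha<1$ studied by PPP.

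In case (iv), efficiency is possible if and only if $\limsup\tau/n_\varepsilon\le(1-\ln2)/2$.

## 6 Signals detection in multi-path channels

In applications, neither $q$ nor the ellipsoid is known. Let $\overline{\mathcal N}(x)=\mathbf P(\zeta_1>x)$.

**Theorem 7.** *For $0<\varepsilon\le1$ and a common level $\tau\ge2$, there is a procedure in $\Xi(\tau)$, depending only on $\varepsilon$ and $\tau$, with the following properties.*

*(i) For every integer $1\le n\le\varepsilon^{-2}$,*
$$\varepsilon^{-2}\sup_{S\in\mathcal S_n}\mathcal R(\widehat S,S)\le n\Psi(\tau/n)+C\big(\sqrt{\tau\ln(n+1)}+\ln(n+1)\big)+\varsigma.$$
*For every procedure in $\Xi(\tau)$, the left side is at least $n\Psi(\tau/n)-C\tau^{3/4}$.*

*(ii) For every fixed ellipsoid of Sect. 5,*
$$\varepsilon^{-2}\sup_{S\in\Theta}\mathcal R(\widehat S,S)\le V(\tau)+O(\tau^{3/4}L^{1/4}+L).$$
*Here $L=\ln\tau+|\ln\varepsilon|$ for power coefficients and $L=\ln\tau+\ln|\ln\varepsilon|$ for exponential ones.*

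*(iii) If $\tau\to\infty$, then for every fixed $q\ge1$ and $S\in\mathcal S_q$ with $\theta_q\ne0$,*
$$\mathbf P_S(\widehat q<q)\le\overline{\mathcal N}\big(|\theta_q|/\varepsilon-(1+o(1))\sqrt{2\tau}\big).$$
*Every procedure in $\Xi(\tau)$ satisfies a reverse inequality of the same form.*

In particular, $\widehat q$ is consistent when $\tau\to\infty$ and $\varepsilon^2\tau\to0$. The optimal risk, uniformly in the amplitudes, is then equivalent to $2\varepsilon^2\tau$ for a fixed number of signals. For $\ln n\ll\tau\le n\le\varepsilon^{-2}$, it equals $\varepsilon^2(n+(c_*+o(1))\tau)$. By (ii), the constants $4$ and $c_*$ are attained adaptively whenever $\tau\gg L$. This includes all the cases $\alpha<1$, $\alpha\neq1/2$ of Remark 3.

## 7 Prior distribution

Fix $q\ge0$ and a finitely supported $s\in\Sigma$. We construct a product prior $\pi_1\otimes\pi_2$ for $(\vartheta_{\le q},\vartheta_{>q})$ and set $\theta_0=0$. Below, the $z_j$ are independent $\mathcal N(0,1)$ variables, independent of the noise.

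**The leading coordinates.** Let $\rho_1=\sum_{j\le q}a_js_j$. If $\rho_1=0$, take $\pi_1=\delta_0$. Otherwise let $\widetilde\gamma,\widetilde s,\widetilde B,\widetilde D$ be the analogues of $\gamma,s^*,B,D$ for the ellipsoid $\sum_{j\le q}a_j\vartheta_j^2\le\rho_1$. Put
$$G_j=\sqrt{\widetilde s_j}\,z_j,\qquad\Lambda=\rho_1^{-1}\sum_{j\le q}a_jG_j^2.$$
Then $\mathbf E\Lambda=1$. Define $\pi_1$ as the law of $G/\sqrt\Lambda$ under the probability measure $\Lambda\,d\mathbf P$. It is supported on the boundary of this ellipsoid. It is a real version of the "Scrooge" distribution of Jozsa et al. (1994).

**The remaining coordinates.** Let
$$I_1=\{j>q:\ s_j>\tau^{1/3}\},\qquad I_2=\{j>q:\ 0<s_j\le\tau^{1/3}\}.$$
Under $\overline\pi_2$, set $\vartheta_j=\sqrt{s_j}$ on $I_1$, $\vartheta_j=\sqrt{s_j}z_j$ on $I_2$, and $\vartheta_j=0$ otherwise. Following Pinsker, define $\pi_2$ by conditioning $\overline\pi_2$ on the event $\{Z\le0\}$, where $Z=\sum_{I_2}a_js_j(z_j^2-1)$. The prior $\pi_1\otimes\pi_2$ is then supported on $\Theta$.

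If $I_2$ is nonempty, then $\mathbf EZ=0$ and $\mathbf EZ^4\le15(\mathbf EZ^2)^2$. Hölder's inequality gives
$$\mathbf P(Z\le0)\ge\frac{(\mathbf E|Z|)^2}{4\mathbf EZ^2}\ge\frac{(\mathbf EZ^2)^2}{4\mathbf EZ^4}\ge\frac1{60}.$$
So in all cases
$$\pi_2\le60\,\overline\pi_2.\tag{15}$$

## 8 Properties of the prior distribution

**Proposition 1.** *The Bayes risk of $\pi_1$ in the model (5) is at least $\sum_{j\le q}s_j/(1+s_j)-C$.*

**Proof.** We may assume $\rho_1>0$. By (6), it suffices to prove the lower bound $\widetilde D-C$. In this proof we omit the tildes and keep only the indices with $\gamma_j>0$. We may assume that there are at least 17 of them, since otherwise $D<17$. Put $\beta_j=\gamma_j(1-\gamma_j)$ and $b_j=\beta_j/B$. Then $\Lambda=\sum b_jz_j^2$.

Let $X=G+\sqrt\Lambda\,\zeta$. The Bayes risk of an estimator $\check\vartheta$ equals $\mathbf E\|\sqrt\Lambda\,\check\vartheta(X/\sqrt\Lambda)-G\|^2$. The variables
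$$e_j=\gamma_jX_j-G_j=\gamma_j\sqrt\Lambda\,\zeta_j-\sqrt{\beta_j}\,z_j$$
satisfy $\mathbf Ee_j^2=\gamma_j$. Therefore the Bayes risk is at least
$$D-\sum_j\mathbf E\big(\mathbf E(e_j\mid X,\Lambda)\big)^2.\tag{16}$$

We bound this sum by integration by parts, as in the van Trees inequality (Gill and Levit 1995), but along the level sets of $\Lambda$. Let $\mathbf v(z)$ be a smooth vector field on $\{z\ne0\}$ with $\langle\mathbf v,\nabla\Lambda\rangle=0$, and put
$$N=\sqrt\Lambda\sum_i\mathbf v_i\sqrt{s_i}\,\zeta_i-\Lambda\big(\langle z,\mathbf v\rangle-\operatorname{div}\mathbf v\big).$$
Let $f(X,\Lambda)$ be smooth, with compact support in $\{\Lambda>0\}$. Gaussian integration by parts, in $\zeta$ and in $z$ respectively, shows that both terms of $N$ have the same expectation against $f$, namely $\mathbf E\,\Lambda\sum_i\mathbf v_i\sqrt{s_i}\,\partial_{X_i}f$. Hence $\mathbf E(N\mid X,\Lambda)=0$ whenever $N$ is integrable.

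Let $\overline\beta$ be the 17th largest of the $\beta_i$. Define
$$\Gamma=\sum_i(\beta_i\wedge\overline\beta)^3,\quad p_i=\frac{(\beta_i\wedge\overline\beta)^3}\Gamma,\quad c_i=\frac{p_i}{b_i},\quad U=\sum_ip_iz_i^2.$$
Since $p_i\le1/17$, the vector $p$ is a convex combination of uniform vectors on 17-element sets. By convexity, $\mathbf EU^{-8}\le\mathbf E(\chi^2_{17}/17)^{-8}<\infty$. Also, $1+s_i=1/(1-\gamma_i)\le1/\beta_i$, so
$$\sigma^2:=\sum_ic_i^2(1+s_i)\le B^2\sum_i\frac{p_i^2}{\beta_i^3}\le\frac{B^2}\Gamma.\tag{17}$$

For a given $j$, take $\mathbf v_i=\sqrt{\beta_j}\,(\mathbf 1_{\{i=j\}}-b_jz_jc_iz_i/U)$. This field is orthogonal to $\nabla\Lambda$. Direct calculation shows that the corresponding variable $N_j$ satisfies
$$e_j-N_j=\sqrt{\beta_j}\,z_j(\Lambda-1)+\frac{\sqrt{\beta_j}\,b_jz_j}U\Big(\sqrt\Lambda\sum_ic_i\sqrt{s_i}\,z_i\zeta_i-\Lambda A_j\Big),$$
where
$$A_j=\sum_ic_i(z_i^2-1)-c_j+\frac2U\sum_ic_ip_iz_i^2.$$

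The last two terms of $A_j$ are bounded in absolute value by $\sigma$ and $2\sigma$. Moments of Gaussian quadratic forms are equivalent, so $A_j$ and $\sum c_i\sqrt{s_i}z_i\zeta_i$ have $L^8$ norms at most $C\sigma$. Likewise, $\|\Lambda-1\|_{L^4}\le C\|b\|$ and $\|\Lambda\|_{L^8}\le C$. Hölder's inequality and (17) give
$$\mathbf E\big(\mathbf E(e_j\mid X,\Lambda)\big)^2\le\mathbf E(e_j-N_j)^2\le C\big(\beta_j\|b\|^2+\beta_j^3/\Gamma\big).$$
Now $B\|b\|^2\le\max\beta_j\le1/4$ and $\sum_{\beta_j\le\overline\beta}\beta_j^3\le\Gamma$. Each of the at most 16 indices with $\beta_j>\overline\beta$ contributes at most $\mathbf Ee_j^2\le1$ to (16). So the sum in (16) is at most $C$. ∎

**Proposition 2.** *There is an absolute constant $\tau_0$ with the following property. If $\tau\ge\tau_0$ and $K_q(s)\le\tau_q-\tau^{3/4}$, then for every procedure in $\Xi(\boldsymbol\tau)$, under the prior $\pi_1\otimes\pi_2$,*
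$$\mathbf E\|\widehat\vartheta_{>q}-\vartheta_{>q}\|^2\ge\sum_{j>q}s_j-C\tau^{2/3}.$$

**Proof.** Let $\overline{\mathbf P}$ and $\mathbf P_0$ correspond to the priors $\pi_1\otimes\overline\pi_2$ and $\pi_1\otimes\delta_0$. Put $\mathcal A=\{\widehat q>q\}$. By (3), $\mathbf P_0(\mathcal A)\le e^{-\tau_q}$. We first show that $\mathcal A$ is also unlikely under $\overline{\mathbf P}$, by a change of measure as in Brown and Low (1996).

Since $k(s)\ge s/4$ for $s\ge3$, and by (7), we have for large $\tau$
$$\sum_{I_1}s_j\le4\tau,\qquad\sum_{I_2}\frac{s_j^2}{1+s_j}\le4\tau,\qquad\sum_{I_2}s_j^2\le8\tau^{4/3}.\tag{18}$$
Under $\overline{\mathbf P}$, the variables $z'_j=Y_j/\sqrt{1+s_j}$, $j\in I_2$, are standard normal. The log-likelihood ratio of the observations with respect to $\mathbf P_0$ is
$$\mathcal L=K_q(s)+\frac12\sum_{I_1}\ln(1+s_j)+\mathcal L',\qquad\mathcal L'=\sum_{I_1}\sqrt{s_j}\,\zeta_j+\frac12\sum_{I_2}s_j(z_j'^2-1).$$
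By (18), the middle term of $\mathcal L$ is at most $2\tau^{2/3}\ln(1+\tau^{1/3})$. This is less than $\tau^{3/4}/3$ for large $\tau$. By (8) and (18), $\overline{\mathbf E}\exp(\tau^{-2/3}\mathcal L')\le C$. Consequently,
$$\overline{\mathbf P}(\mathcal A)\le\overline{\mathbf P}\big(\mathcal L'>\tfrac13\tau^{3/4}\big)+e^{\tau_q-\tau^{3/4}/3}\,\mathbf P_0(\mathcal A)\le\frac C\tau.\tag{19}$$

Let $m=\overline{\mathbf E}(\vartheta_{>q}\mid Y)$. Then
$$\|m\|^2=\sum_{I_1}s_j+\sum_{I_2}\frac{s_j^2}{1+s_j}z_j'^2,$$
so $\overline{\mathbf E}\|m\|^4\le C\tau^2$ by (18). Under $\overline{\mathbf P}$, the vector $\vartheta_{>q}-m$ is centered, independent of the observations, and has covariance at most the identity.

Let $\mathbf n$ be the unit vector in the direction of $\widehat\vartheta_{>q}$, with $\mathbf n=0$ if this vector vanishes. Since $\widehat\vartheta_{>q}=0$ outside $\mathcal A$,
$$\|\widehat\vartheta_{>q}-\vartheta_{>q}\|^2\ge\|\vartheta_{>q}\|^2-\mathbf 1_{\mathcal A}\langle\mathbf n,\vartheta_{>q}\rangle^2.$$
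By (15), (19) and the Cauchy–Schwarz inequality,
$$\mathbf E\,\mathbf 1_{\mathcal A}\langle\mathbf n,\vartheta_{>q}\rangle^2\le120\,\overline{\mathbf E}\,\mathbf 1_{\mathcal A}(\|m\|^2+1)\le C\sqrt\tau.$$
Finally, (15) and (18) give
$$\mathbf E\|\vartheta_{>q}\|^2\ge\sum_{j>q}s_j-60\,\overline{\mathbf E}\Big|\sum_{I_2}s_j(z_j^2-1)\Big|\ge\sum_{j>q}s_j-C\tau^{2/3}.\qquad∎$$

## 9 Proofs

We use the notation
$$\Delta_q(h,\lambda)=c_q(h,\lambda)-\|h_{>q}\|^2.$$
Lemmas 2–5 are stated and proved under "Auxiliary results".

### 9.1 Proof of Theorem 1

Choose $C_1\ge1$ so that $C_1\tau^{3/4}\ge\tau$ for $\tau<\tau_0$. Let $s\in\Sigma$ be finitely supported, with $K_q(s)\le(\tau_q-C_1\tau^{3/4})_+$. Then either $s_{>q}=0$ or Proposition 2 applies.

Under the product prior, $Y_{>q}$ is independent of $(\vartheta_{\le q},Y_{\le q})$. So Lemma 1 and Propositions 1 and 2 show that every procedure in $\Xi(\boldsymbol\tau)$ has Bayes risk at least
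$$\varepsilon^2\big(\Phi_q(s)-C\tau^{2/3}\big).\tag{20}$$
The prior is supported on $\Theta$. Taking the supremum over $q$ and $s$ proves the theorem. ∎

### 9.2 Proof of Theorem 2

Property (3) was checked in Sect. 3. Put
$$\ell=b+\ln(2M+1),\quad\overline\tau=\tau+\ell,\quad u_1=\overline\tau^{\,3/4}\ell^{1/4},\quad H=8\overline\tau/u_1,\quad V'=V(\boldsymbol\tau+2u_1).$$
Then $1\le\ell\le u_1\le\overline\tau$ and $u_1\le C(\tau^{3/4}L^{1/4}+L)$.

*Step 1: a good filter for each $q$.* The inequality $y_+'^2\ge y_+^2+2y_+(y'-y)+(y'_+-y_+)^2$ gives
$$F(x')\ge F(x)+F'(x)(x'-x)+\rho(x'-x)^2+\|g^{x'}-g^x\|^2.\tag{21}$$
We claim that for every $q$, the list $\mathcal G(\Theta,b)$ contains a filter $h^q=g^{x_q}$ such that
$$F(x_q)\le D+101H^2\overline\tau,\qquad F(x_q)+\Delta_q(h^q,\tau_q+\ell)\le V'+CH\sqrt{\overline\tau}.\tag{22}$$

Apply Lemma 3 with $\lambda=\tau_q+\ell$. In its first case, take $x_q=x_0$. In its second case, let $x$ be the point that it provides, and let $x_q$ be the first grid point with $x_q\ge x$. This point exists, because the choice of $M$ ensures $100H^2\overline\tau+1\le6400\,\overline\tau^{\,3/2}+1\le M$.

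The points $x$ and $x_q$ lie on the same side of $x_0$, and $|F(x_q)-F(x)|\le1$. So (21) gives $\|h^q-g^x\|\le1$. Since $h^q\le g^x$ coordinatewise, we have $c_q(h^q,\lambda)\le c_q(g^x,\lambda)$. Also $\|h^q_{>q}\|^2\ge\|g^x_{>q}\|^2-2\|g^x_{>q}\|$. These bounds and Lemma 3 prove (22).

*Step 2: fluctuations of the loss.* Fix $S\in\Theta$. Then $\mathbf E\|g^xY-\vartheta\|^2\le F(x)$. Let $Z_x$ be the centered version of $\|g^xY-\vartheta\|^2-\|\gamma Y-\vartheta\|^2$, and put $d=g^x-\gamma$. We have
$$Z_x=\sum_j\big(A_j(\zeta_j^2-1)+A'_j\zeta_j\big),\qquad|A_j|\le2|d_j|,\quad|A'_j|\le2|d_j\vartheta_j|.$$
By (21),
$$\sum_jd_j^2(1+\vartheta_j^2)\le\|d\|^2+\rho(x-x_0)^2\le F(x)-D.$$
So (8) gives $\mathbf Ee^{\nu Z_x}\le e^{8\nu^2(F(x)-D)}$ for $0<\nu\le1/8$. There are at most $e^\ell$ different points $x_q$. Hence $\mathbf E\max_qZ_{x_q}\le C\nu H^2\overline\tau+\ell/\nu$, and
$$\mathbf E\|h^{\widehat q}Y-\vartheta\|^2\le\mathbf EF(x_{\widehat q})+C\nu H^2\overline\tau+\ell/\nu.\tag{23}$$

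*Step 3: conclusion.* Let $\nu\le1/52$. Take the convex combination of the two inequalities in (22), with weights $52\nu$ and $1-52\nu$. Since $D\le V'$, we get
$$F(x_q)+(1-52\nu)\Delta_q(h^q,\tau_q+\ell)\le V'+CH\sqrt{\overline\tau}+C\nu H^2\overline\tau.$$
Now apply Lemma 2 with $h=h^{\widehat q}$ and use (23). This yields
$$\mathbf E\|\widehat\vartheta-\vartheta\|^2\le V'+C\big(H\sqrt{\overline\tau}+\nu H^2\overline\tau+\ell/\nu\big).$$
For $\nu=(52H)^{-1}\sqrt{\ell/\overline\tau}$, the remainder is at most $CH\sqrt{\ell\overline\tau}=8Cu_1$. The constant term of the signal adds $1+\varsigma$. ∎

### 9.3 Proof of Theorem 3

Inequality (14) follows from Theorem 1, Theorem 2 with $b=0$, and Lemma 4.

(i) The first bound is (12). For the second, write $v_j=v_j(\gamma)$ and recall that $(1-\gamma_j)^2\le x_0^2a_j$. We have
$$\frac{s_j}{1+s_j}\le\gamma_j^2+(1-\gamma_j)^2s_j,\qquad s_j=(1-\gamma_j)^2s_j+v_js_j.$$
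By (13), $v_js_j\le v_j+c_*k(s_j)$. Since $v_j-\gamma_j^2=2\gamma_j(1-\gamma_j)$, summation gives $\Phi_q(s)\le D+2B+c_*K_q(s)$.

(ii) Put $s'_j=s_j^*\wedge s_*$. We claim that
$$s'_j-\gamma_j\ge c_*k(s'_j).\tag{24}$$
For $s_j^*\ge s_*$ this follows from (13). For $s_j^*<s_*$, consider the ratio of $s^2/(1+s)$ to $k(s)$. It is decreasing, because both functions vanish at zero and the ratio $2(s+2)/(s+1)$ of their derivatives is decreasing. At $s_*$ it is at least $c_*$. This proves (24).

By (7) and $k(s_*)>1/4$, we have $K_0(s')\ge\|\gamma\|^2/4\ge\tau$. Let $q$ be the first index with $K_q(s')\le\tau$. Then $K_q(s')\ge\tau-k(s_*)$. Use $s_j^*$ for $j\le q$ and $s'_j$ for $j>q$. By (24),
$$V(\tau)\ge D+c_*(\tau-k(s_*))\ge D+c_*\tau-3.$$

(iii) The indices with $\gamma_j\le\beta$ form a final segment. On this segment $s_j^*\le1$ and $\sum k(s_j^*)\ge\tau$. So there is a $q$ such that $\gamma_j\le\beta$ for all $j>q$ and $\tau-k(1)\le K_q(s^*)\le\tau$. By (7),
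$$\Phi_q(s^*)-D=\sum_{j>q}(1-\gamma_j)s_j^{*2}\ge4(1-\beta)K_q(s^*).$$
It remains to note that $4k(1)<1$. ∎

### 9.4 Proof of Theorem 4

Setting the first $q$ coordinates to zero shows that $V_q(\lambda)\le q+V_0(\lambda)$. Also $V_q(u)\le D+4u$ by (12). So Theorems 1 and 2 give, with some $u=o(\tau)$,
$$\max\{D,V_0(\tau-u)\}-u\le\varepsilon^{-2}\mathcal R^*(\boldsymbol\tau)\le\max\{D,Q+V_0(\tau+u)\}+5u+\varsigma.$$
The function $V_0$ is concave and non-decreasing on $[0,\infty)$, and it vanishes at zero. Therefore $V_0(\tau\pm u)\sim V_0(\tau)$. Using the first coordinate alone gives $V_0(\tau)\ge\min(2\tau,\rho/a_1)$. Hence $u+\varsigma=o(V_0(\tau))$, and the result follows. ∎

### 9.5 Proof of Theorem 5

Here $\gamma_j=(1-(j/N)^{\alpha/2})_+$ for some $N\to\infty$. By Riemann sums, $D$, $B$, $\|\gamma\|^2$ and $\sum_{\gamma_j\le\beta}\gamma_j^2$ are all of order $N$, for each fixed $\beta>0$. The identity $B=\rho/(\mathbf a_*N^\alpha)$ gives $N\asymp\varepsilon^{-2/(\alpha+1)}$.

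If $\tau=o(D)$, use (14) and Theorem 3(i), (iii), and then let $\beta\to0$.

If $\tau\ge cD$ along a subsequence, with $c>0$, apply Theorem 3(ii) at the smaller level $\min(cD,\|\gamma\|^2/4)$. Since $\mathcal R^*$ is non-decreasing in the level, efficiency fails.

Finally, for every $\beta>0$ there is a constant $C_\beta$ with $s\le(2+\beta)k(s)+C_\beta s/(1+s)$ for all $s\ge0$. Hence
$$\min(2\tau,\rho/a_1)\le V(\tau)\le(2+\beta)\tau+C_\beta D.$$
Together with (14), this proves the last assertion. ∎

### 9.6 Proof of Theorem 6

Fix $0<\beta<1$, and put $n_-=\lfloor(1-\beta)n_\varepsilon\rfloor$ and $n_+=\lceil(1+\beta)n_\varepsilon\rceil$. On $\Sigma$ we have $\sum_{j>n_+}s_j\le\rho/a_{n_+}\to0$. On the other hand, $\rho/a_{n_-}$ grows like a positive power of $1/\varepsilon$. So $\Sigma$ contains the sequences provided by Lemma 5 for $n=n_-$, and that lemma gives
$$n_-\Psi(\tau/n_-)-4\le V(\tau)\le n_+\Psi(\tau/n_+)+o(1).$$
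The function $n\Psi(\tau/n)$ is non-decreasing in $n$, while $\Psi(\tau/n)$ is non-increasing. Letting $\beta\to0$ and using (14) proves (i). The same argument at level zero gives $D\sim n_\varepsilon$.

Jensen's inequality and constant sequences give, in the same way, $V_0(\tau)\sim n_\varepsilon k^{-1}(\tau/n_\varepsilon)$. So (iv) follows from Theorem 4.

Write $\gamma_j=(1-e^{-\kappa(N^\alpha-j^\alpha)})_+$. For $j<N$ we have $N^\alpha-j^\alpha\asymp N^{\alpha-1}(N-j)$. Therefore
$$B\le\sum_{j<N}(1-\gamma_j)=O(1+N^{1-\alpha}).$$
It follows that $N\sim D\sim\|\gamma\|^2$. Now Theorem 3(i), (ii) gives (iii).

If $\alpha<1$, the same estimate shows that $\sum_{\gamma_j\le\beta}\gamma_j^2$ is at least a positive multiple of $N^{1-\alpha}$, for each fixed $\beta$. Then Theorem 3(i), (iii) gives (ii). ∎

### 9.7 Proof of Theorem 7

An ellipsoid of Sect. 5 is determined by
$$\ln(a_j/\rho)=\alpha\ln j-w\qquad\text{or}\qquad\ln(a_j/\rho)=2\kappa j^\alpha-w.$$
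For each integer $1\le m\le\varepsilon^{-2}+\tau$, consider all such ellipsoids $\Theta'$ whose parameters $\alpha,\kappa,w$ lie in $2^{-m}\mathbb Z\cap(0,2^m]$. There are at most $2\cdot64^m$ of them. Let $\mathcal G$ consist of all the lists $\mathcal G(\Theta',8m)$ and of the filters $h^n=\mathbf 1_{\{1,\dots,n\}}$, $1\le n\le\varepsilon^{-2}$, with weights $\ell_n=1+2\ln(n+1)$. The total mass is less than one. We use the procedure (9)–(10) with this list.

(i) For $p=n-q\ge1$, Lagrange duality gives
$$c_q(h^n,\lambda)=p\,k^{-1}(\lambda/p).\tag{25}$$
By concavity of $\Psi$, it follows that $\Delta_q(h^n,\lambda)\le n\Psi(\lambda/n)-n$ for all $q$. For $S\in\mathcal S_n$ we have $\mathbf E\|h^nY-\vartheta\|^2=n$. So Lemma 2 gives
$$\mathbf E\|\widehat\vartheta-\vartheta\|^2\le n\Psi(\tau/n)+c_*\ell_n+680\nu\tau+(3\ell_n+2)/\nu.$$
Take $\nu=\min(1,\sqrt{\ell_n/\tau})/52$ to obtain the upper bound.

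For the lower bound, take the pair $(q,s)$ of Lemma 5 at the level $(\tau-C_1\tau^{3/4})_+$, and any ellipsoid for which $s\in\Sigma$. The prior of Sect. 7 is supported on $\mathcal S_n$, so (20) applies.

(ii) Put $N=\lceil\varepsilon^{-5/\alpha}\rceil$ in the power case and $N=\lceil|\ln\varepsilon|^{3/\alpha}\rceil$ in the exponential case. Let $m=\lceil A\ln(N\tau)\rceil$, where $A$ is a large constant depending on $\Theta$. Then $m=O(L)$, and $m$ is an admissible index for small $\varepsilon$.

Round $\alpha$ and $\kappa$ down, and $w$ up, to the grid with index $m$. This gives an ellipsoid $\Theta'\supset\Theta$. For small $\varepsilon$, its normalized coefficients satisfy $a'_{N+1}/\rho'\ge1$ and
$$0\le\ln(a_j/\rho)-\ln(a'_j/\rho')\le(N+\tau)^{-1},\qquad j\le N.$$
Take any sequence that is feasible in (11) for $\Theta'$. Delete its coordinates $j>N$, which loses at most $1$, and multiply it by $e^{-1/(N+\tau)}$. The result is feasible for $\Theta$. Hence $V_{\Theta'}(\tau)\le e^{1/(N+\tau)}V(\tau)+1$. Since $V(\tau)\le N+1+4\tau$, we get $V_{\Theta'}(\tau)\le V(\tau)+C$. Now apply Theorem 2 and Lemma 4 to $\Theta'$.

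(iii) If $\widehat q<q$, the test with filter $h^q$ has accepted $\widehat q$. By (25) and $k^{-1}(x)\sim2x$, this implies $Y_q^2\le(2+o(1))\tau$, which proves the upper bound.

Conversely, for any procedure in $\Xi(\tau)$, the event $\{\widehat q\ge q\}$ has probability at most $e^{-\tau}$ under the signal $S-\theta_q\varphi_q$. Lemma 1 and the Neyman–Pearson lemma give
$$\mathbf P_S(\widehat q<q)\ge\overline{\mathcal N}\big(|\theta_q|/\varepsilon-\overline{\mathcal N}^{\,-1}(e^{-\tau})\big).$$
Finally, $\overline{\mathcal N}^{\,-1}(e^{-\tau})\sim\sqrt{2\tau}$. ∎

## 10 Conclusion

Formula (11) gives the minimax estimation risk that is compatible with prescribed false alarm probabilities for the number of signals. For a common level $2\le\tau\le\|\gamma\|^2/4$, the excess over Pinsker's bound lies between $c_*\varepsilon^2\tau$ and $4\varepsilon^2\tau$, up to the remainder in (14), and both constants occur. The results require a known intensity of the Gaussian part, and they use continuous observations to remove the jumps. We do not claim that the exponent $3/4$ in the remainder is optimal.

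## Auxiliary results

### Proof of Lemma 1

The jumps $\Delta\xi=\Delta y/\varepsilon$ are observed, and hence so is $J'$. By the Lévy–Itô decomposition (Sato 1999, Theorem 19.2), $J$ is the almost sure uniform limit of the compensated sums of the jumps with $1/m<|\Delta\xi|\le1$. The compensators are linear in $t$, so they cancel in $J_t-tJ_1$. This process can therefore be computed without knowing $\Pi$, and so can
$$\widetilde y_t=y_t-\varepsilon J'_t-\varepsilon(J_t-tJ_1)=\int_0^tS(x)\,dx+\varepsilon W_t+\varepsilon tJ_1.$$
Put $Y_j=\varepsilon^{-1}\int_0^1\varphi_j\,d\widetilde y$. Since $\int\varphi_j=0$ for $j\ge1$, we obtain (5). Also $Y_0=\theta_0/\varepsilon+W_1+J_1$.

Conversely,
$$y_t=t\theta_0+\varepsilon\sum_{j\ge1}Y_j\int_0^t\varphi_j(x)\,dx+\varepsilon(tW_1+J_t+J'_t).$$
The last term is independent of $(Y_j)_{j\ge1}$, and its law does not depend on $S$. ∎

### An oracle inequality

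By (8) with $\eta=10$, and since $v_j(h)\le\min(1,2h_j)$,
$$c_q(h,\lambda)\le10\lambda+\tfrac12\|h_{>q}\|^2.\tag{26}$$

**Lemma 2.** *For $\vartheta\in\ell_2$ and $0<\nu\le1/52$, there is a random variable $\mathsf E\ge0$ with mean at most $2$ such that, simultaneously for all $h\in\mathcal G$,*
$$\|\widehat\vartheta-\vartheta\|^2\le\|hY-\vartheta\|^2+(1-52\nu)\Delta_{\widehat q}\big(h,\tau_{\widehat q}+\ell(h)\big)+680\nu\tau+\frac{3\ell(h)+\mathsf E}\nu.$$

**Proof.** We start from the basic inequality of $Q$-aggregation (Bellec 2018). Strong convexity gives $\mathcal J(\widehat\omega)+\frac12\|f_h-\widehat\vartheta\|^2\le\mathcal J(\delta_h)$. Moreover,
$$\sum_g\widehat\omega_g\|f_g-\widehat\vartheta\|^2+\|f_h-\widehat\vartheta\|^2=\sum_g\widehat\omega_g\|f_g-f_h\|^2.$$
Combining these relations, we obtain
$$\|\widehat\vartheta-\vartheta\|^2\le\|f_h-\vartheta\|^2+25\ell(h)+\max_{g\in\mathcal G}\Big(\sum_{j\le\widehat q}X_j-25\ell(g)\Big),$$
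where $d=g-h$ and
$$X_j=2d_j(Y_j\zeta_j-1)-\tfrac12d_j^2Y_j^2=(2d_j-\tfrac12d_j^2)(\zeta_j^2-1)+(2d_j-d_j^2)\vartheta_j\zeta_j-\tfrac12d_j^2(1+\vartheta_j^2).$$
By (8), $\mathbf Ee^{X_j/25}\le1$. The maximal inequality for nonnegative supermartingales and a union bound over $(g,h)$ give a variable $\mathsf E_1\ge0$, with $\mathbf P(\mathsf E_1>x)\le e^{-x}$, such that
$$\sum_{j\le q}X_j\le25\big(\ell(g)+\ell(h)+\mathsf E_1\big)\quad\text{for all }q,g,h.$$
Hence
$$\|\widehat\vartheta-\vartheta\|^2\le\|f_h-\vartheta\|^2+50\ell(h)+25\mathsf E_1.\tag{27}$$

Next, with $v_j=v_j(h)$, the identity
$$\vartheta_j^2-(h_jY_j-\vartheta_j)^2=v_j(Y_j^2-1)-h_j^2-2h_j(Y_j\zeta_j-1)$$
gives
$$\|f_h-\vartheta\|^2=\|hY-\vartheta\|^2+(1+16\nu)T_{\widehat q}(h)-(1-18\nu)\|h_{>\widehat q}\|^2+\sum_{j>\widehat q}X'_j,\tag{28}$$
where
$$X'_j=-2h_j(Y_j\zeta_j-1)-16\nu v_j(Y_j^2-1)-18\nu h_j^2.$$
We can write
$$\nu X'_j=A(\zeta_j^2-1)+A'\zeta_j-16\nu^2v_j\vartheta_j^2-18\nu^2h_j^2,\qquad|A|\le3\nu h_j,\quad|A'|\le4\nu h_j|\vartheta_j|.$$
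Since $h_j^2\le v_j$, (8) gives $\mathbf Ee^{\nu X'_j}\le1$. Apply the maximal inequality in the reverse order of the indices. It gives a variable $\mathsf E_2\ge0$, with $\mathbf P(\mathsf E_2>x)\le e^{-x}$, such that $\sum_{j>q}X'_j\le(\ell(h)+\mathsf E_2)/\nu$ for all $q$ and $h$.

Put $\lambda=\tau_{\widehat q}+\ell(h)$ and $\Delta=\Delta_{\widehat q}(h,\lambda)$. By (9), $T_{\widehat q}(h)\le\Delta+\|h_{>\widehat q}\|^2$. By (26), $\|h_{>\widehat q}\|^2\le20\lambda-2\Delta$. So the two middle terms in (28) sum to at most
$$(1+16\nu)\Delta+34\nu\|h_{>\widehat q}\|^2\le(1-52\nu)\Delta+680\nu\lambda.$$
Combining this with (27) proves the lemma, with $\mathsf E=\mathsf E_1+\mathsf E_2$. ∎

### Choice of a filter

**Lemma 3.** *Let $0<\lambda\le\overline\tau$, $1\le u_1\le\overline\tau$ and $H=8\overline\tau/u_1$. For every $q$, at least one of the following statements holds.*

*(a) $\Delta_q(\gamma,\lambda)\le0$.*

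*(b) There is an $x>0$ such that $F(x)\le D+100H^2\overline\tau$, $\|g^x_{>q}\|\le11H\sqrt{\overline\tau}$ and*
$$F(x)+\Delta_q(g^x,\lambda)\le\max\{D,V_q(\lambda+u_1)\}+1.$$

**Proof.** If $\|\gamma_{>q}\|^2\ge20\overline\tau$, then (a) follows from (26). Suppose that $\|\gamma_{>q}\|^2<20\overline\tau$, and put $V''=\max\{D,V_q(\lambda+u_1)\}$. On $\Sigma$ we have
$$\Phi_q(s)-H(K_q(s)-\lambda)_+\le V''.$$
This is clear when $K_q(s)\le\lambda+u_1$. Otherwise, by (12), the left side is at most $D+4(\lambda+u_1)-Hu_1\le D$.

The set $\Sigma$ is convex and compact in $\ell_1$. On it, $\Phi_q$ is concave, $K_q$ is convex, and both are continuous. The minimax theorem gives $\eta\in[0,H]$ such that $\Phi_q-\eta(K_q-\lambda)\le V''$ on $\Sigma$. Replacing $\eta$ by $\max(\eta,1/\overline\tau)$ increases this bound by at most $1$.

The constraint $\sum a_js_j\le\rho$ is strict at $s=0$, so it has a Lagrange multiplier $x^2\ge0$. Maximizing the Lagrangian coordinate by coordinate gives
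$$\rho x^2+\eta\lambda+\sum_{j\le q}(1-x\sqrt{a_j})_+^2+\eta\sum_{j>q}k^*\big((1-x^2a_j)_+/\eta\big)\le V''+1.\tag{29}$$
The last sum is finite, which forces $x>0$. Since $(1-x^2a_j)_+=v_j(g^x)$, (29) implies the last inequality in (b).

Let $X=F(x)-D$. By (8), $\eta k^*(v_j(g^x)/\eta)\ge(g_j^x)^2/H$. By (12), $V''+1\le D+9\overline\tau$. So (29) yields
$$X-(1-1/H)\|g^x_{>q}\|^2\le9\overline\tau.$$
By (21), $\|g^x_{>q}\|\le\sqrt{20\overline\tau}+\sqrt X$, and therefore
$$\|g^x_{>q}\|^2\le20(1+2H)\overline\tau+\Big(1+\frac1{2H}\Big)X.$$
It follows that $X/(2H)\le(29+40H)\overline\tau$. Since $H\ge8$, we obtain $X\le100H^2\overline\tau$ and $\|g^x_{>q}\|\le11H\sqrt{\overline\tau}$. ∎

### Properties of the variational problem

**Lemma 4.** *For common levels $\lambda'\ge\lambda\ge0$, we have $V(\lambda')\le V(\lambda)+4(\lambda'-\lambda)+1$.*

**Proof.** Let $s\in\Sigma$ be finitely supported, with $K_q(s)>\lambda$. It suffices to show that
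$$\Phi_q(s)\le V(\lambda)+4(K_q(s)-\lambda)+1.$$
Choose $p>q$ with $K_{p-1}(s)>\lambda\ge K_p(s)$. By (7), $\Phi_q(s)-\Phi_{p-1}(s)\le4(K_q(s)-K_{p-1}(s))$. So we may assume that $q=p-1$.

Define $s'\in[0,s_p)$ by $k(s')+K_p(s)=\lambda$. Then $K_q(s)-\lambda=k(s_p)-k(s')$.

If $s'\ge1$, replace $s_p$ by $s'$. The new sequence is feasible at level $\lambda$. Since $k'\ge1/4$ on $[1,\infty)$, the loss is $s_p-s'\le4(K_q(s)-\lambda)$.

If $s'<1$, replace $q$ by $p$. The pair $(p,s)$ is feasible at level $\lambda$. The loss is at most $4k(s_p)\le4(K_q(s)-\lambda)+4k(1)$, and $4k(1)<1$. ∎

**Lemma 5.** *Let $n\ge1$ and $\lambda\ge0$. If $s$ is supported on $\{1,\dots,n\}$ and $K_q(s)\le\lambda$, then $\Phi_q(s)\le n\Psi(\lambda/n)$. There is such a pair, with $q\le n$, for which*
$$\Phi_q(s)\ge n\Psi(\lambda/n)-4,\qquad\sum_js_j\le n^2+n\Psi(\lambda/n).$$

**Proof.** The first assertion is clear for $q\ge n$. For $p=n-q\ge1$, Jensen's inequality and the concavity of $\Psi$ give
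$$\Phi_q(s)\le q+p\,k^{-1}(\lambda/p)\le q\Psi(0)+p\Psi(\lambda/p)\le n\Psi(\lambda/n).$$

If $\lambda/n\ge k(s_*)$, take $q=0$ and $s_j=k^{-1}(\lambda/n)$ for $j\le n$. Otherwise take $p=\lfloor\lambda/k(s_*)\rfloor$ and $q=n-p$, with $s_j=n$ for $j\le q$ and $s_j=s_*$ for $q<j\le n$. Then
$$\Phi_q(s)\ge n-1+p(s_*-1)\ge n+c_*\lambda-4.$$
In both cases the bound on $\sum s_j$ is immediate. ∎
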